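# HOW FAST CAN LEAST SQUARES POLICY EVALUATION FORGET?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the λ-least-squares policy evaluation method (λ-LSPE) of Nedić and Bertsekas when the old samples in its least-squares subproblem are discounted by a forgetting factor $\mu<1$. For every discount factor $\alpha$, number of features $K$, parameter $\lambda\in[0,1]$, and constant stepsize $\gamma\in(0,1]$, we find the exact boundary between stability on all ergodic finite Markov chains and exponential divergence on some chain. We also find the exact worst-case rate throughout the stable region. For $\lambda=0$ and $\gamma=1$, this rate is $\alpha\mu^{1-K}$. With unit stepsize and $K\ge2$, the critical memory length $1/(1-\mu)$ is asymptotic to $(1-\lambda/2)(K-1)/(1-\alpha)$ as $\alpha\to1$, and smaller stepsizes never enlarge the stable region. For every $\mu<1$, there is a two-state problem on which the unit stepsize converges geometrically, while every standard diminishing stepsize diverges with probability 1.

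## 1. INTRODUCTION

In this paper, we determine how much of its past a least-squares policy evaluation method must remember in order to be stable. The setting is a Markov chain $i_0,i_1,\ldots$ on the states $1,\ldots,n$, with transition costs $g(i,j)$ and a discount factor $\alpha\in(0,1)$. The cost-to-go

$$J(i)=E\left[\sum_{t=0}^\infty\alpha^tg(i_t,i_{t+1})\;\Big|\;i_0=i\right]$$

is to be approximated, from a single trajectory, by $\phi(i)'r$. Here $\phi(i)\in\Re^K$ is a given feature vector and $r$ is a vector of weights.

The λ-LSPE method of Nedić and Bertsekas [NeB03] refits the entire observed trajectory after each transition, giving all samples equal weight. It was shown to converge with a diminishing stepsize in [NeB03], and with unit stepsize by Bertsekas, Borkar, and Nedić [BBN04]. Yu and Bertsekas [YuB09] proved that the unit-stepsize method is asymptotically equivalent to LSTD(λ), and Chandak, Borkar, and Dolhare [CBD21] obtained concentration bounds. These analyses all rest on the convergence of sample averages.

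Equal weights are unattractive when the policy or the system may change. The usual remedy is to give a sample of age $k$ the weight $\mu^k$, which leaves an effective memory of $1/(1-\mu)$ samples. This device appears in the recursive LSTD method of Xu, He, and Hu [XHH02], and a related one in van Seijen and Sutton [VaS15]. In ordinary recursive least squares with persistently exciting data, every $\mu\in(0,1)$ gives exponential stability (Johnstone, Johnson, Bitmead, and Anderson [JJB82]). In λ-LSPE, however, the current weights are fed back into all the regression targets, and with $\mu<1$ the sample averages never settle. We ask which values of $\mu$ are safe. To our knowledge, this question has not been studied.

We answer it with an explicit number $R=R(\alpha,\lambda,\gamma,\mu,K)$, where $\gamma$ is the stepsize. If $R<1$, the method is stable on every problem, whatever the number of states, the mixing time, or the conditioning of the features. If $R>1$, it diverges exponentially on some problem, although the samples come from the chain being evaluated and $J$ is exactly representable. For example, let $\alpha=0.99$ and $K=100$. With $\lambda=0$ and $\gamma=1$, the critical memory is about 9850 samples. With a memory below 4900 samples, no $\lambda\in[0,1]$ and $\gamma\in(0,1]$ are safe.

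Some ingredients of our analysis are familiar. Contraction in the empirical norm of one trajectory is used by Lazaric, Ghavamzadeh, and Munos [LGM12]. The control of leverages by a ratio of determinants goes back to Lai and Wei [LaW82], and is combined with forgetting by Russac, Vernade, and Cappé [RVC19]. Features that increase along transitions drive the divergence example of Tsitsiklis and Van Roy [TsV96], in which the states have fixed weights different from the steady-state probabilities (see Perdomo, Krishnamurthy, Bartlett, and Kakade [PKB22] for the theory with fixed weights). The new steps are a sharp averaged inequality between the leverage of a sample and that of the eligibility vector, and a family of chains that attains the resulting bound in the limit.

Section 2 describes the method and states the main result. Section 3 treats diminishing stepsizes and sliding windows. The stability statements are proved in Section 4, and the divergence statements in Section 5.

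## 2. THE λ-LSPE METHOD WITH FORGETTING

Fix $\lambda\in[0,1]$, $\mu\in(0,1)$, $\gamma\in(0,1]$, and $\delta>0$. Given $r_t$, define the temporal differences

$$d_t(i_k,i_{k+1})=g(i_k,i_{k+1})+\big(\alpha\phi(i_{k+1})-\phi(i_k)\big)'r_t .$$

Let $\hat r_t$ minimize over $r$ the function

$$\delta\mu^t\|r-r_t\|^2+\sum_{m=0}^t\mu^{t-m}\left(\phi(i_m)'(r-r_t)-\sum_{k=m}^t(\alpha\lambda)^{k-m}d_t(i_k,i_{k+1})\right)^2, \tag{2.1}$$

and set $r_{t+1}=r_t+\gamma(\hat r_t-r_t)$. For $\mu=1$, Eq. (2.1) is the regularized subproblem of [NeB03].

### 2.1 Recursive Form

The normal equations give

$$r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t), \tag{2.2}$$

where

$$\begin{aligned}
z_t&=\alpha\lambda\mu\, z_{t-1}+\phi(i_t), & B_t&=\mu B_{t-1}+\phi(i_t)\phi(i_t)',\\
A_t&=\mu A_{t-1}+z_t\big(\alpha\phi(i_{t+1})-\phi(i_t)\big)',\quad & b_t&=\mu b_{t-1}+z_t\,g(i_t,i_{t+1}).
\end{aligned}$$

Here $B_{-1}=(\delta/\mu)I$, while $z_{-1}$, $A_{-1}$, and $b_{-1}$ are zero. All four quantities are bounded uniformly over times and trajectories. With the Sherman–Morrison formula, an iteration takes $O(K^2)$ operations.

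### 2.2 Stability Properties

By a *problem* we mean a finite Markov chain, with any initial distribution, together with costs and features that satisfy the following standard condition.

**Assumption 2.1:** The chain is irreducible and aperiodic, and the $n\times K$ matrix $\Phi$ with rows $\phi(i)'$ has rank $K$.

Because the memory is finite, $r_t$ generally keeps fluctuating. The issue is whether the iteration damps errors or amplifies them. This is governed by the matrices

$$M_t=I+\gamma B_t^{-1}A_t,\qquad M(t,s)=M_{t-1}\cdots M_s,\qquad M(t,t)=I .$$

For given $\alpha,\lambda,\gamma,\mu$, and $K$, let $\rho$ be the smallest number in $[0,\infty]$ such that, for every problem with $K$ features,

$$\limsup_{t\to\infty}\|M(t,0)\|^{1/t}\le\rho\qquad\text{with probability 1.}$$

This number does not depend on $\delta$, since $M_t$ is unchanged when $(\Phi,\delta)$ is replaced by $(c\Phi,c^2\delta)$. Define

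$$a=\alpha\sqrt\mu,\qquad f(q)=\frac1q-\gamma\,\frac{1-aq}{q-a\lambda},\qquad R=\mu^{1/2-K}\max_{1\le q\le\mu^{-K/2}}f(q). \tag{2.3}$$

**Proposition 2.1:**

(a) For every $\theta<R$, there exist a problem with $K$ features and zero costs, and a vector $r_0$, such that $\liminf_{t\to\infty}\|r_t\|^{1/t}>\theta$ on every trajectory. In particular, $\rho\ge R$.

(b) If $\alpha^2\le\mu^{K-1}$, or if $\gamma+\lambda\le1$, then $\rho=R$.

(c) If $R<1$, then on every problem, two runs that share a trajectory approach each other geometrically with probability 1. Moreover, for every $r_0$, the iterates are bounded in probability:

$$\lim_{x\to\infty}\,\sup_tP\big[\|r_t\|>x\big]=0 .$$

If $\alpha^2\ge\mu^{K-1}$, then $q=1/a$ is admissible in Eq. (2.3), and so

$$R\ge\alpha\mu^{1-K}\ge1/\alpha>1 . \tag{2.4}$$

Therefore, *for all parameter values, $\rho$ is less than, equal to, or greater than 1 exactly when $R$ is.* The value of $\rho$ is left undetermined only when $\alpha^2>\mu^{K-1}$ and $\gamma+\lambda>1$, where we already know that $\rho>1$. These are worst-case statements, and an individual problem may tolerate faster forgetting.

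**Corollary 2.1:**

(a) If $\lambda=0$, then $\rho=\mu^{1-K}\big(\gamma\alpha+(1-\gamma)/\sqrt\mu\big)$.

(b) If $\rho<1$, then $\mu^{K-1}>\alpha^2$ and $\gamma>1-\mu^{K-1/2}$, and increasing $\gamma$ within $(0,1]$ does not increase $\rho$.

(c) If $\gamma=1$ and $\alpha^2\le\mu^{K-1}$, then

$$\rho=\alpha\mu^{1-K}\,\frac{1-\lambda\mu^K}{1-\alpha\lambda\mu^{(K+1)/2}} . \tag{2.5}$$

(d) If $\gamma=1$ and $K\ge2$, there is a threshold $\mu_*$, with $\alpha^2<\mu_*^{K-1}\le\alpha$, such that $\rho<1$ for $\mu>\mu_*$ and $\rho>1$ for $\mu<\mu_*$. For fixed $K$ and $\lambda$,

$$\frac1{1-\mu_*}\sim\Big(1-\frac\lambda2\Big)\frac{K-1}{1-\alpha}\qquad\text{as }\alpha\to1 .$$

**Proof:** (a) Here $f(q)=(1-\gamma)/q+\gamma a$, which is largest at $q=1$.

(b) Use Eq. (2.4), the inequality $f(1)\ge1-\gamma$, and the fact that $f(q)$ is nonincreasing in $\gamma$ when $aq\le1$.

(c) Here $f(q)=a(q^2-\lambda)/\big(q(q-a\lambda)\big)$. Its derivative has the sign of $\lambda(2q-aq^2-a\lambda)$, which is nonnegative on $[1,1/a]$. Hence the maximum is attained at $q=\mu^{-K/2}$.

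(d) With $Y=\mu^{(1-K)/2}$ and $p=\lambda\mu^K$, Eq. (2.5) reads $\rho=\alpha Y^2(1-p)/(1-\alpha Yp)$. For $\alpha Y\le1$, this expression is increasing in $Y$ and nonincreasing in $p$, so it is decreasing in $\mu$. It is at most $\alpha Y^2$, and it equals $1/\alpha$ when $\alpha Y=1$. Together with Eq. (2.4), this gives the threshold and its location.

The threshold solves $\alpha Y^2-1=\alpha pY(Y-1)$. Since $\eta=-\log\mu_*$ is $O(1-\alpha)$, expanding both sides gives

$$(K-1)\eta-(1-\alpha)=\tfrac12\lambda(K-1)\eta+O\big((1-\alpha)^2\big),$$

and the asymptotic formula follows. **Q.E.D.**

### 2.3 Interpretation

As $\mu\to1$, Eq. (2.5) tends to $\alpha(1-\lambda)/(1-\alpha\lambda)$, the classical contraction modulus of Tsitsiklis and Van Roy [TsV97]. To see informally where $K$ enters, take $\lambda=0$ and $\gamma=1$, and ignore $\delta$. The Cauchy–Schwarz inequality gives $\|M_tx\|_{B_t}\le\alpha\|x\|_{B_{t+1}}$, where $\|x\|_B^2=x'Bx$. Chaining these inequalities requires two changes of norm per iteration. Since

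$$B_{t+1}\preceq\mu^{1-K}\,\frac{\det B_{t+1}}{\det B_t}\,B_t,$$

each change costs at most a factor $\mu^{(1-K)/2}$ in geometric mean. This leads to $\alpha\mu^{1-K}$.

In the worst case, the features take turns. While one of them grows and amplifies the error, the other $K-1$ are being forgotten, which allows them to repeat the process later. The quantity $qf(q)$ is the limiting multiplier of a weight whose feature grows like $(q\sqrt\mu)^t$.

## 3. DIMINISHING STEPSIZES AND SLIDING WINDOWS

One might hope to suppress the instability by replacing $\gamma$ in Eq. (2.2) with deterministic stepsizes of the kind used in [NeB03]:

$$0<\gamma_t\le1,\qquad\sum_{t=0}^\infty\gamma_t=\infty,\qquad\sum_{t=0}^\infty\gamma_t^2<\infty . \tag{3.1}$$

With these stepsizes, however, no amount of forgetting is safe.

**Proposition 3.1:** For every $\alpha$, $\lambda$, $\delta$, and $\mu<1$, there is a problem with two states, one feature, and zero costs such that, for $r_0=1$ and every stepsize sequence satisfying Eq. (3.1), we have $r_t\to\infty$ with probability 1.

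On the same problem, by Eq. (2.5) with $K=1$, the unit stepsize drives $r_t$ geometrically to the correct value 0.

Another common way to forget is to keep only the last $N$ samples. In Eq. (2.1), this replaces $\mu^{t-m}$ by the indicator of $m>t-N$, and $\delta\mu^t$ by $\delta$. No window length is safe.

**Proposition 3.2:** Let $N\ge4$, and let $\gamma$ be constant with $\gamma\lambda<1$. For every $\alpha$, $\delta$, and $\theta$, there exist a problem with two features and zero costs, and a vector $r_0$, such that the sliding-window iterates satisfy $\liminf_{t\to\infty}\|r_t\|^{1/t}>\theta$ on every trajectory.

## 4. STABILITY PROOF

In this section, we prove the inequality $\rho\le R$ in Proposition 2.1(b), and Proposition 2.1(c). We first bound one iteration by a concave function of two leverages. We then constrain the time averages of these leverages, and maximize the function under the constraints. Probability enters only at the end.

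We begin with a change of variables that removes the forgetting factor. Let

$$\beta=a\lambda,\quad \sigma=\sqrt{1-\beta^2},\quad \psi_t=\mu^{-t/2}\phi(i_t),\quad y_t=\mu^{-t/2}z_t,\quad S_t=\mu^{-t}B_t .$$

Then $y_{-1}=0$ and

$$y_t=\beta y_{t-1}+\psi_t,\qquad S_t=\delta I+\sum_{k=0}^t\psi_k\psi_k',\qquad \mu^{-t}A_t=\sum_{k=0}^ty_k(a\psi_{k+1}-\psi_k)' .$$

By shifting the index in the last sum, we obtain

$$M_t=(1-\gamma)I+\gamma S_t^{-1}(\delta I+C_t),\qquad C_t=a(1-\lambda)\sum_{k=0}^ty_{k-1}\psi_k'+a\,y_t\psi_{t+1}' . \tag{4.1}$$

Let $\omega_k=\sigma^2y_{k-1}-\beta\psi_k$. Direct expansion shows that

$$\omega_k\omega_k'+\sigma^2y_ky_k'=\psi_k\psi_k'+\sigma^2y_{k-1}y_{k-1}',$$

and summing over $k$ gives

$$\delta I+\sum_{k=0}^t\omega_k\omega_k'=S_t-\sigma^2y_ty_t' . \tag{4.2}$$

Write $\|x\|_t^2=x'S_tx$, and define

$$v_t=\sigma^2y_t'S_t^{-1}y_t,\qquad w_t=\psi_{t+1}'S_{t+1}^{-1}\psi_{t+1},\qquad\varepsilon_t=\delta\|S_t^{-1}\| .$$

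These numbers lie in $[0,1]$; for $v_t$ this follows from Eq. (4.2). Moreover $w_t<1$, and the rank-one update formulas give

$$\frac{\det S_t}{\det S_{t+1}}=1-w_t,\qquad \psi_{t+1}'S_t^{-1}\psi_{t+1}=\frac{w_t}{1-w_t},\qquad\|x\|_{t+1}^2\le\frac{\|x\|_t^2}{1-w_t}. \tag{4.3}$$

Finally, let

$$c_1=\frac{\gamma a(1-\lambda)}{\sigma^2},\qquad c_0=1-\gamma+\beta c_1,\qquad c_2=\frac{\gamma a}{\sigma},$$

$$F(v,w)=c_0\sqrt{1-w}+c_1\sqrt{(1-v)(1-w)}+c_2\sqrt{vw}.$$

We have $c_0+c_1=f(1)\in[0,1)$. The function $F$ is continuous and concave on $[0,1]^2$, because the geometric mean of two nonnegative affine functions is concave.

**Lemma 4.1:** For each $t$, there is a scalar $\xi_t\in[0,v_t]$ such that

$$\|M_tx\|_{t+1}\le\frac{F(\xi_t,w_t)+\varepsilon_t}{1-w_t}\,\|x\|_t,\qquad\forall\ x .$$

**Proof:** Substituting $y_{k-1}=(\omega_k+\beta\psi_k)/\sigma^2$ in Eq. (4.1), we obtain

$$S_tM_t=c_0S_t+c_1\Big(\delta I+\sum_{k=0}^t\omega_k\psi_k'\Big)+c_2\,\sigma y_t\psi_{t+1}'+(1-c_0-c_1)\delta I .$$

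The operator norm of $M_t$ with respect to $\|\cdot\|_t$ equals $\hat x'S_tM_tx$ for some $x$ and $\hat x$ with $\|x\|_t=\|\hat x\|_t=1$. Put $\xi_t=(\sigma y_t'\hat x)^2$, so that $\xi_t\le v_t$. We apply the Cauchy–Schwarz inequality to each of the four terms, using Eq. (4.2) for the second and Eq. (4.3) for the third. This yields

$$\hat x'S_tM_tx\le c_0+c_1\sqrt{1-\xi_t}+c_2\sqrt{\frac{\xi_tw_t}{1-w_t}}+\varepsilon_t\le\frac{F(\xi_t,w_t)+\varepsilon_t}{\sqrt{1-w_t}} .$$

The last relation in Eq. (4.3) completes the proof. **Q.E.D.**

In what follows, $s<t$ and $T=t-s$. A bar denotes the average over the indices $k=s,\ldots,t-1$.

**Lemma 4.2:** On every trajectory,

$$\sigma\sqrt{1-\bar w}\le\sigma\sqrt{1-\bar v}+\beta\sqrt{\bar v\,\bar w}+T^{-1/2}.$$

**Proof:** Let

$$X_k=\sigma\sqrt{1-w_k}\;\psi_{k+1}'S_k^{-1}y_k,\qquad Z_k=\sigma\sqrt{1-w_k}-\beta X_k .$$

By Eq. (4.3), $|X_k|\le\sqrt{v_kw_k}$. The Sherman–Morrison formula gives

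$$\sigma^2y_k'S_{k+1}^{-1}y_k=v_k-X_k^2,\qquad\sigma\,\psi_{k+1}'S_{k+1}^{-1}y_k=\sqrt{1-w_k}\,X_k .$$

Since $y_{k+1}=\beta y_k+\psi_{k+1}$, it follows that

$$v_{k+1}=\beta^2(v_k-X_k^2)+2\beta\sigma\sqrt{1-w_k}\,X_k+\sigma^2w_k=\beta^2v_k+\sigma^2-Z_k^2 .$$

Averaging over $k$, we find

$$\overline{Z^2}=\sigma^2(1-\bar v)+\frac{v_s-v_t}T\le\sigma^2(1-\bar v)+\frac1T .$$

On the other hand, the definition of $Z_k$ implies that

$$\sigma(1-w_k)\le\sqrt{1-w_k}\,Z_k+\beta\sqrt{v_k}\sqrt{w_k(1-w_k)} .$$

We average this inequality and apply the Cauchy–Schwarz inequality to both products. Using also the concavity of $w(1-w)$, we obtain

$$\sigma(1-\bar w)\le\sqrt{1-\bar w}\,\Big(\sqrt{\sigma^2(1-\bar v)+1/T}+\beta\sqrt{\bar v\,\bar w}\Big).$$

Division by $\sqrt{1-\bar w}$ gives the result. **Q.E.D.**

**Lemma 4.3:**

(a) Let $1\le q\le1/a$, $w=1-q^{-2}$, and $0\le\xi\le v\le1$. If

$$\sigma\sqrt{1-w}\le\sigma\sqrt{1-v}+\beta\sqrt{vw}, \tag{4.4}$$

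then $F(\xi,w)\le f(q)$.

(b) If $\gamma+\lambda\le1$, then $F\le f(1)$ on $[0,1]^2$.

**Proof:** (a) Since $\beta q\le1$ and $(1-\beta q)^2+\sigma^2(q^2-1)=(q-\beta)^2$, there is an angle $\vartheta_q\in[0,\pi/2]$ with

$$\cos\vartheta_q=\frac{1-\beta q}{q-\beta},\qquad\sin\vartheta_q=\frac{\sigma\sqrt{q^2-1}}{q-\beta}.$$

Write $v=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Then Eq. (4.4) says that $h(\vartheta)\ge\sigma$, where

$$h(\vartheta)=\sigma q\cos\vartheta+\beta\sqrt{q^2-1}\,\sin\vartheta .$$

The function $h$ is strictly concave on $[0,\pi/2]$. At $\vartheta_q$ its value is $\sigma$ and its derivative is $-\sqrt{q^2-1}\le0$. Hence $\vartheta\le\vartheta_q$, and so $\xi\le\sin^2\vartheta_q$.

Next consider the concave function

$$\vartheta\mapsto qF(\sin^2\vartheta,w)=c_0+c_1\cos\vartheta+c_2\sqrt{q^2-1}\,\sin\vartheta .$$

Its derivative at $\vartheta_q$ is $c_2\lambda(1-aq)\sqrt{q^2-1}/(q-\beta)\ge0$, so it is nondecreasing on $[0,\vartheta_q]$. Its value at $\vartheta_q$ is

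$$1-\gamma+\gamma a\,\frac{q^2-\lambda}{q-\beta}=qf(q). \tag{4.5}$$

(b) Here $\lambda<1$, so $c_1>0$. By the Cauchy–Schwarz inequality,

$$F(v,w)^2\le\big(c_0+c_1(1-v)+c_1v\big)\Big((c_0+c_1)(1-w)+\frac{c_2^2}{c_1}\,w\Big).$$

Since $\gamma\le1-\lambda\le1-\beta$, we have

$$\frac{c_2^2}{c_1}=\frac{\gamma a}{1-\lambda}\le a\le1-\gamma\,\frac{1-a}{1-\beta}=c_0+c_1 .$$

Thus $F\le c_0+c_1=f(1)$. **Q.E.D.**

We now combine these lemmas into a deterministic estimate.

**Lemma 4.4:** Assume that $\alpha^2\le\mu^{K-1}$ or $\gamma+\lambda\le1$, and fix $\Phi$. For every $\theta>R$, there is an $\epsilon>0$ with the following property. For every sequence of states, if $T=t-s\ge1/\epsilon$ and $\|B_k^{-1}\|\le e^{\epsilon T}$ for $s\le k\le t$, then $\|M(t,s)\|\le\theta^T$.

**Proof:** Suppose not. Then there is a sequence of trajectories and intervals along which $T\to\infty$, $\max_{s\le k\le t}\|B_k^{-1}\|\le e^{o(T)}$, and $\|M(t,s)\|>\theta^T$. Because $B_k$ is uniformly bounded, all eigenvalues of $B_s$ and $B_t$ are $e^{o(T)}$. Therefore

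$$\prod_{k=s}^{t-1}(1-w_k)=\frac{\det S_s}{\det S_t}=\mu^{KT}e^{o(T)} . \tag{4.6}$$

Also, $\varepsilon_k\le\min\{1,\delta\mu^{k-s}e^{o(T)}\}$, so that $\bar\varepsilon\to0$.

We multiply the bounds of Lemma 4.1 over $k=s,\ldots,t-1$. Returning from $\|\cdot\|_s$ and $\|\cdot\|_t$ to the Euclidean norm contributes a factor $\mu^{T/2}e^{o(T)}$. By Eq. (4.6), the arithmetic-geometric mean inequality, and the concavity of $F$,

$$\|M(t,s)\|^{1/T}\le\big(1+o(1)\big)\,\mu^{1/2-K}\big(F(\bar\xi,\bar w)+\bar\varepsilon\big).$$

Pass to a subsequence along which $(\bar\xi,\bar v,\bar w)\to(\xi,v,w)$. Then $\theta\le\mu^{1/2-K}F(\xi,w)$ and $\xi\le v$, and Eq. (4.4) holds by Lemma 4.2. The arithmetic-geometric mean inequality applied to Eq. (4.6) gives $1-w\ge\mu^K$. Thus $w=1-q^{-2}$ for some $q\in[1,\mu^{-K/2}]$.

If $\alpha^2\le\mu^{K-1}$, then $q\le1/a$ and Lemma 4.3(a) applies. If $\gamma+\lambda\le1$, then Lemma 4.3(b) applies. In either case $\theta\le R$, a contradiction. **Q.E.D.**

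**Proof of the upper bound in Proposition 2.1(b):** Let $l\ge1$. If $k<l$, then $B_k\succeq\delta\mu^lI$. If $k\ge l$ and every state occurs among $i_{k-l+1},\ldots,i_k$, then $B_k\succeq\mu^l\Phi'\Phi$. For a finite irreducible chain, the probability of missing some state in $l$ consecutive steps decays geometrically in $l$, uniformly in the starting state. Hence there are positive constants $c$ and $C$ such that

$$P\big[\|B_k^{-1}\|>x\big]\le Cx^{-c},\qquad\forall\ k,\ \forall\ x\ge1 . \tag{4.7}$$

By the Borel–Cantelli lemma, with probability 1, $\max_{k\le t}\|B_k^{-1}\|$ grows at most polynomially in $t$. Lemma 4.4 with $s=0$ now shows that $\rho\le\theta$ for every $\theta>R$. **Q.E.D.**

**Proof of Proposition 2.1(c):** By Eq. (2.4), $R<1$ implies that $\alpha^2<\mu^{K-1}$. The difference between two runs is $M(t,0)$ times the initial difference, so the first claim follows from the bound just proved.

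Choose $\theta\in(R,1)$, and take $\epsilon$ as in Lemma 4.4, reduced if necessary so that $\theta e^\epsilon<1$. For $T_0\ge1/\epsilon$, let $\mathcal E_t$ be the event that

$$\|B_k^{-1}\|\le e^{\epsilon\max\{t-k,\,T_0\}},\qquad k=0,\ldots,t .$$

On this event, $\|M(t,s)\|\le\theta^{t-s}$ when $t-s\ge T_0$. When $t-s<T_0$, the norm is bounded by a constant that depends on $T_0$ but not on $t$. Since

$$r_t=M(t,0)r_0+\gamma\sum_{s=1}^tM(t,s)B_{s-1}^{-1}b_{s-1}$$

and $b_s$ is bounded, $\|r_t\|$ is bounded on $\mathcal E_t$ by a constant independent of $t$. By Eq. (4.7), the probability that $\mathcal E_t$ fails is at most $C\sum_{l\ge0}e^{-c\epsilon\max\{l,T_0\}}$. This tends to 0 as $T_0\to\infty$. **Q.E.D.**

The Markov property was used only in Eq. (4.7). In particular, if $R<1$, the iterates are bounded along any sequence of states that visits every state in each interval of some fixed length, however the policy changes along the way.

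## 5. DIVERGENCE PROOFS

In this section, we prove Proposition 2.1(a), which also completes Proposition 2.1(b), and then Propositions 3.1 and 3.2. The idea is to make every feature vector a positive multiple of a coordinate vector. Then $S_t$ is diagonal and $M_t$ has nonnegative entries, so a lower bound is obtained by following one coordinate at a time. The case $\gamma=\lambda=1$ requires a modification.

Fix $q\in(1,\mu^{-K/2}]$. For an integer $L\ge2$, let

$$H=\mu^{-L/2},\qquad G=H^K,\qquad Q=Gq^{-L}\ge1 .$$

The states are the pairs $(j,k)$, where $j\in\{1,\ldots,K\}$ is read modulo $K$ and $0\le k\le L+5$. The chain starts at $(1,0)$ and moves from $(j,k)$ to $(j,k+1)$ for $k\le L+3$. From $(j,L+4)$ it moves to $(j,L+5)$ or to $(j+1,0)$, with probability 1/2 each. From $(j,L+5)$ it moves to $(j+1,0)$.

All costs are zero. With $e_j$ denoting the $j$th coordinate vector, the features are $\phi(j,k)=\mu^{k/2}\chi(j,k)$, where

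$$\chi(j,k)=\begin{cases}e_j & k=0,\\ Qq^{k-1}e_j & 1\le k\le L+1,\\ He_{j+1} & k=L+2,\ L+3,\ L+5,\\ Ge_j & k=L+4.\end{cases} \tag{5.1}$$

The chain is irreducible and has cycles of lengths $K(L+5)$ and $K(L+5)+1$, and the features span $\Re^K$. Thus Assumption 2.1 holds. Since the features can be rescaled afterwards, we are free to choose $\delta\in(0,1]$.

Below, $c$ and $C$ denote positive constants whose values may change from line to line. They may depend on $\alpha,\lambda,\gamma,\mu,K$, and $q$, but not on $L$, $\delta$, the time, or the trajectory. Components of vectors and matrices are written in parentheses.

A *block* starts at a time $\tau$ with $i_\tau=(j,0)$, and ends just before the time $\tau^+\in\{\tau+L+5,\tau+L+6\}$ at which the next block starts. Its *scale* is $u=\mu^{-\tau/2}$, so that $\psi_{\tau+k}=u\chi(j,k)$ within the block. The scale $u^+$ of the next block satisfies

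$$\mu^{-5/2}uH\le u^+\le\mu^{-3}uH . \tag{5.2}$$

Let $W_t=(1-\gamma)I+\gamma S_t^{-1}C_t$. By Eq. (4.1), $M_t\ge W_t\ge0$ entrywise.

**Lemma 5.1:** In every block,

$$S_\tau(j,j)\le Cu^2,\qquad S_t(j,j)\le Cu^2G^2,\qquad S_t(j+1,j+1)\le Cu^2H^2,\qquad\tau\le t<\tau^+, \tag{5.3}$$

and

$$W_\tau(j,j)\ge cQ,\qquad W_{\tau+k}(j,j)\ge\max\{c,\ qf(q)-Cq^{-k}\},\qquad1\le k\le L. \tag{5.4}$$

**Proof:** The block that started $p$ blocks earlier has scale $u_p\le u\mu^{5p/2}H^{-p}$. It adds to $S_\tau(j,j)$ at most $Cu_p^2G^2$ if $p$ is a multiple of $K$, and at most $3u_p^2H^2$ otherwise. In both cases the contribution is at most $C\mu^{5p}u^2$. Summing over $p$, and adding $\delta+u^2\le2u^2$, we obtain the first bound in Eq. (5.3). The second follows by adding the current block. The third follows from the first, applied to the next block, and Eq. (5.2).

The last term of $C_t$ gives

$$W_t(j,j)\ge\gamma a\,\frac{\psi_t(j)\psi_{t+1}(j)}{S_t(j,j)}, \tag{5.5}$$

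so $W_\tau(j,j)\ge cQ$. Now let $t=\tau+k$ with $1\le k\le L$, and put $x=\psi_t(j)=uQq^{k-1}$. Since $Q\ge1$,

$$S_t(j,j)\le x^2\,\frac{1+Cq^{-k}}{1-q^{-2}} .$$

By Eq. (5.5), this implies that $W_t(j,j)\ge c$. For $1\le l\le k+1$, by keeping only the samples after time $\tau$, we have

$$y_{\tau+l-1}(j)\ge\psi_{\tau+l}(j)\sum_{p=1}^{l-1}\beta^{p-1}q^{-p}\ge\psi_{\tau+l}(j)\,\frac{1-q^{1-l}}{q-\beta}.$$

Substituting in Eq. (4.1) and summing the geometric series, we obtain

$$C_t(j,j)\ge\frac{ax^2}{q-\beta}\left(\frac{1-\lambda}{1-q^{-2}}+q^2-Cq^{-k}\right)=\frac{ax^2}{q-\beta}\left(\frac{q^2-\lambda}{1-q^{-2}}-Cq^{-k}\right).$$

Dividing by $S_t(j,j)$ and using the identity (4.5), we get the remaining bound in Eq. (5.4). **Q.E.D.**

**Proof of Proposition 2.1(a):** By continuity, we can choose $q\in(1,\mu^{-K/2}]$ so that $\Lambda=\mu^{1/2-K}f(q)>\theta$. Note that $f(q)>0$ by Eq. (4.5). Let $r_0=e_1$. Since the errors in Eq. (5.4) are summable,

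$$\prod_{k=1}^lW_{\tau+k}(j,j)\ge c\,\big(qf(q)\big)^l,\qquad l\le L. \tag{5.6}$$

*Case 1: $\gamma\lambda<1$ or $K=1$.* We claim that

$$\begin{aligned}
W_t(j,j)&\ge c, && t=\tau+L+1,\ \tau+L+2,\\
W_t(j+1,j)&\ge c\,G/H, && t=\tau+L+3,\\
W_t(j+1,j+1)&\ge c, && \tau+L+4\le t<\tau^+ .
\end{aligned} \tag{5.7}$$

The middle bound follows from Eq. (5.3), because the last term of $C_t$ gives $C_t(j+1,j)\ge au^2HG$.

For the first bound, $C_t$ dominates $a(1-\lambda)\psi_{\tau+L}\psi_{\tau+L+1}'$ entrywise. For the third, it dominates $a(1-\lambda)\psi_{\tau+L+2}\psi_{\tau+L+3}'$. By Eq. (5.3), the entry of $W_t$ in question is therefore at least $1-\gamma+c(1-\lambda)$, which is positive if $\gamma\lambda<1$. If $K=1$, then $G=H$, and both bounds follow instead from Eq. (5.5). This proves the claim.

All the matrices are nonnegative, so Eqs. (5.4), (5.6), and (5.7) give

$$r_{\tau^+}(j+1)\ge c\,Q\,\big(qf(q)\big)^L\,\frac GH\;r_\tau(j)=c\,\Lambda^Lr_\tau(j).$$

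Each entry that we have used is at least a positive constant, so within a block $\|r_t\|\ge c^{L+6}r_\tau(j)$. Consequently,

$$\liminf_{t\to\infty}\|r_t\|^{1/t}\ge\min_{\ell\in\{L+5,\,L+6\}}(c\Lambda^L)^{1/\ell}. \tag{5.8}$$

The right-hand side tends to $\Lambda$ as $L\to\infty$, so it exceeds $\theta$ for large $L$.

*Case 2: $\gamma=\lambda=1$ and $K\ge2$.* Now $\beta=a$, and $W_t=aS_t^{-1}y_t\psi_{t+1}'$ has rank at most one. We change two feature vectors in each block:

$$\chi(j,L+2)=Ge_j-He_{j+1},\qquad\chi(j,L+3)=Ge_j+He_{j+1}.$$

Their off-diagonal contributions to $S_t$ cancel. Thus $S_t$ is diagonal and $y_t\ge0$ at all times other than $\tau+L+2$, and the proofs of Eqs. (5.3), (5.4), and (5.6) remain valid. We bound the scalars

$$\nu_t=a\,\psi_{t+2}'S_t^{-1}y_t$$

from below, for each $t=\tau+k$ in the block.

(i) For $0\le k\le L-1$, we have $\nu_t=qW_t(j,j)$.

(ii) For $k=L$ and $k=L+1$, coordinate $j$ contributes at least $c$ to $\nu_t$, by Eq. (5.3). Coordinate $j+1$ contributes nothing if it has not yet been used. Otherwise, its own block started $K-1$ blocks earlier, so $S_t(j+1,j+1)\ge cu^2H^2$ by Eq. (5.2). Also, by Eqs. (4.2) and (5.3),

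$$0\le y_t(j+1)\le a^{L}y_{\tau-1}(j+1)\le Ca^LuH .$$

The contribution of coordinate $j+1$ is therefore at most $Ca^L$ in absolute value, and $\nu_t\ge c$ for large $L$.

(iii) For $k=L+2$, measure the coordinates $j$ and $j+1$ in the units $uG$ and $uH$. These two coordinates are decoupled from the others in $S_t$, and on them

$$S_t=\begin{pmatrix}s_1+1&-1\\-1&s_2+1\end{pmatrix},\qquad y_t=\begin{pmatrix}\eta_1+1\\ \eta_2-1\end{pmatrix},\qquad\psi_{t+2}=\begin{pmatrix}1\\0\end{pmatrix},$$

where $0<s_1,s_2\le C$, $\eta_1\ge a$, and $\eta_2\ge0$. Hence

$$\nu_t=a\,\frac{(s_2+1)(\eta_1+1)+\eta_2-1}{(s_1+1)(s_2+1)-1}\ge c .$$

(iv) For $k\ge L+3$, we have $y_t(j+1)\ge a(1-a)uH$, and $\psi_{t+2}$ is a multiple of $e_{j+1}$ with coefficient at least $uH$. At the last time of the block, this coefficient is $u^+Q$. By Eq. (5.3), $\nu_t\ge c$, and at the last time $\nu_t\ge cQ$.

Combining these bounds, we see that $\sqrt\mu\,\nu_t\ge\underline c$ for all $t$, for some constant $\underline c>0$, and that

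$$\prod_{t=\tau}^{\tau^+-1}\sqrt\mu\,\nu_t\ge\frac cH\,Q^2\big(q^2f(q)\big)^L=c\,\Lambda^L . \tag{5.9}$$

It remains to control the term $\delta S_t^{-1}$ in $M_t=W_t+\delta S_t^{-1}$. Fix $L$, and let $V_t$ be the span of $\phi(i_0),\ldots,\phi(i_t)$. This space is invariant under $B_t$ and contains $z_t$. By induction, it also contains $r_t$. It is spanned by the feature vectors seen in the last $K(L+6)$ steps, so the restriction of $B_t^{-1}$ to $V_t$ is bounded independently of $t$ and $\delta$.

Let $P_t=\phi(i_{t+1})'r_t$. We have

$$r_{t+1}=\alpha B_t^{-1}z_tP_t+\delta\mu^tB_t^{-1}r_t,\qquad\alpha\,\phi(i_{t+2})'B_t^{-1}z_t=\sqrt\mu\,\nu_t .$$

Hence, for some $D$ independent of $t$ and $\delta$,

$$\|r_{t+1}\|\le D|P_t|+D\delta\|r_t\|,\qquad\big|P_{t+1}-\sqrt\mu\,\nu_tP_t\big|\le D\delta\|r_t\| .$$

Note that $P_0>0$. Put $\Gamma=\max\{1/P_0,\,4D/\underline c\}$, and choose $\delta\le\min\{1,\,1/\Gamma,\,\underline c/(D\Gamma L)\}$. If $\|r_t\|\le\Gamma P_t$, as holds for $t=0$, then

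$$P_{t+1}\ge(1-1/L)\sqrt\mu\,\nu_tP_t\ge\tfrac12\underline c\,P_t,\qquad\|r_{t+1}\|\le2DP_t\le\Gamma P_{t+1}.$$

These inequalities therefore hold for all $t$. Since $(1-1/L)^{L+6}\ge2^{-8}$, Eq. (5.9) gives $P_{\tau^+}\ge c\Lambda^LP_\tau$. Because $P_t\le\max_i\|\phi(i)\|\,\|r_t\|$, Eq. (5.8) follows as before. **Q.E.D.**

**Proof of Proposition 3.1:** Let the states be drawn independently from $\{1,2\}$, with state 2 having probability $1/(L+1)$. Let $\phi(1)=1$ and $\phi(2)=\mu^{-L/2}$. Then $r_{t+1}=(1+\gamma_tA_t/B_t)r_t$, and by Eq. (4.1),

$$\frac{A_t}{B_t}\ge-1+\frac{\alpha\,\phi(i_t)\phi(i_{t+1})}{B_t}>-1 .$$

In particular, $r_t>0$ for all $t$.

For $t\ge L$, let $I_t$ be the indicator of the event that $i_{t-L+1}=\cdots=i_t=1$ and $i_{t+1}=2$. This event has probability at least $1/\big(e(L+1)\big)$, and on it $B_t\le\delta+2/(1-\mu)$. Therefore

$$\frac{A_t}{B_t}\ge Y_t,\qquad\text{where}\quad Y_t=-1+\frac{\alpha\mu^{-L/2}}{\delta+2/(1-\mu)}\,I_t .$$

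Fix $L$ so large that $E[Y_t]\ge1$. The variables $Y_t$ are bounded, and they are independent when $t$ ranges over one residue class modulo $L+1$. By Kolmogorov's convergence theorem for sums of independent variables, applied to each class, $\sum_t\gamma_t\big(Y_t-E[Y_t]\big)$ converges with probability 1. Thus $\sum_t\gamma_tY_t=\infty$ with probability 1.

For large $t$ we have $\gamma_t\le1/2$, and then

$$\log r_{t+1}-\log r_t\ge\log(1+\gamma_tY_t)\ge\gamma_tY_t-\gamma_t^2Y_t^2 .$$

Summing over $t$, we obtain $r_t\to\infty$ with probability 1. **Q.E.D.**

**Proof of Proposition 3.2:** The iteration matrix is given by Eq. (4.1) with $\mu=1$, applied to the part of the trajectory that starts at time $\max\{0,t-N+1\}$. We use the chain constructed at the beginning of this section, with $K=2$, $L=N$, and $r_0=e_1$. We take $\phi=\chi$ as in Eq. (5.1), with $q=H=1$ and with $G=Q\ge1$ a free parameter. The iteration matrices are again nonnegative.

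The window is shorter than a block. Hence $S_\tau(j,j)\le\delta+N$, and $S_t(j+1,j+1)\le\delta+N$ for $\tau+L+3\le t<\tau^+$. At all times, $S_t(j,j)\le(\delta+N)Q^2$.

By Eq. (5.5), $W_\tau(j,j)\ge cQ$ and $W_{\tau+k}(j,j)\ge c$ for $1\le k\le L$, where $c$ may now depend on $N$ and $\delta$ but not on $Q$. Since $N\ge4$, the pairs of samples used to prove Eq. (5.7) lie in the window, so Eq. (5.7) holds as well. Therefore $r_{\tau^+}(j+1)\ge cQ^2r_\tau(j)$. Blocks have length at most $N+6$, so the result follows by taking $Q$ large. **Q.E.D.**
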